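# Wagner-Whitin Lot-Sizing with Window Constraints: Almost Linear Time for Polynomially Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A window constraint bounds the number of set-ups in an interval of periods. We show that an $n$-period lot-sizing problem with Wagner-Whitin costs, $m$ arbitrary window constraints and integer data bounded by $U$ can be solved exactly and deterministically in time $(n+m)^{1+o(1)}\log^{O(1)}U$. This holds for the uncapacitated and constant capacity problems, and for the uncapacitated problem with backlogging or with start-ups (where the windows count start-ups). The standard network formulations have on the order of $n^2$ arcs. Our dual algorithm instead solves a logarithmic number of flow problems of near-linear size, and ends with a description of all optimal set-up vectors.

The same algorithm solves labelling problems with $L$ labels and integer Monge costs, on a graph with $K$ nodes and edges, in time $(KL)^{1+o(1)}\log^{O(1)}U$. It needs only random access to the cost tables, which can have on the order of $KL^2$ entries.

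**Keywords:** Lot-Sizing, Wagner-Whitin costs, Cardinality Constraints, Dual Algorithm, Monge Matrices, Network Flows.

## 1 Introduction

Lot-sizing models, starting with that of Wagner and Whitin [16], are usually solved by dynamic programming, which copes badly with many overlapping side constraints. We consider $n$ periods with demands $d_t\ge0$, storage costs $h_t$, set-up costs $f_t$ and capacity $C$, together with a family $\mathcal I$ of $m$ intervals of periods, called *windows*. With production, stock and set-up variables $x_t,s_t,y_t$, the problem is

$$\min \sum_{t=0}^{n-1}h_ts_t+\sum_{t=1}^n f_ty_t \tag{1}$$

$$s_{t-1}+x_t=d_t+s_t,\qquad 0\le x_t\le Cy_t\quad\text{for } t=1,\dots,n \tag{2}$$

$$s\ge0,\quad s_n=0,\quad y\in\{0,1\}^n \tag{3}$$

$$\underline k_I\le\sum_{t\in I}y_t\le\overline k_I\quad\text{for } I\in\mathcal I. \tag{4}$$

All data are integers, and unit production costs have been eliminated by means of (2). The costs are *Wagner-Whitin (WW)* if $h\ge0$, and the problem is *uncapacitated* if $C\ge\sum_td_t$. The windows may overlap in any way. They express, for instance, weekly and monthly delivery quotas, rolling limits, and minimum or maximum spacing of set-ups.

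Pochet and Wolsey [12] gave integral polyhedra for four WW models without windows: uncapacitated, backlogging, start-up and constant capacity. Writing $v^+=\max(v,0)$, the first of these is

$$P_n=\{(s,y)\in R^n\times[0,1]^n: s\ge\sigma(y)\},\qquad \sigma_{k-1}(y)=\sum_{j=k}^n d_j(1-y_k-\dots-y_j)^+ .$$

Pereira and Wolsey [11] showed that its largest bounded faces are indexed by nondecreasing sequences $\tau$. They also determined its edges, and found all optimal solutions with an $O(n^2)$ dual algorithm. They asked whether the geometry extends to the other polyhedra of [12], and whether dual greedy algorithms deliver all optimal solutions elsewhere.

Without windows, the WW problem takes $O(n)$ time when uncapacitated [15], and $O(n^2\log n)$ time with constant capacity [14]. Aghezzaf and Wolsey [3] studied a single constraint on the total number of set-ups. In the uncapacitated case this is a shortest path problem with Monge lengths and a prescribed number of arcs. Aggarwal et al. [2] asked for a near-linear algorithm for that problem, and Chi and Lian [8] have recently given an $O(n\log n)$ one.

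With arbitrary windows, the problem falls within the dual network framework of Conforti et al. [9], for which Zambelli [17] has obtained strong polynomiality. The resulting networks have on the order of $n^2$ arcs. The best bound we know of is therefore $(n^2+m)^{1+o(1)}\log^{O(1)}U$, using the flow algorithm of [7], where $U$ bounds the data.

Our aim is to replace $n^2$ by $n$ in this bound, for all four models. In Section 2 we use the edges of $P_n$ to show that windows are exactly the side constraints that always preserve its integrality. We also show that the problem contains minimum cut, and is NP-hard without WW costs. In Section 3 we set up a problem that covers the four models. Section 4 contains the main step: given a linear lower bound on the storage cost, the *slack* of that bound can be approximated within a constant factor by a network of near-linear size. In Section 5 this yields an exact dual algorithm that finds all optimal solutions. In Section 6 we apply it to lot-sizing, including the multi-item problem of Anily et al. [5], and to Monge path and labelling problems.

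Improving a dual solution by solving a flow problem that approximates its slack is an idea used by Axiotis et al. [6] for sums of submodular functions. Their general approximation is dense, and it loses a factor polynomial in the number of variables of a summand. The new ingredients here are the sparse, constant factor approximations of Section 4.

## 2 Side Constraints on $P_n$

Call a polyhedron integral if $y$ is integer at each of its vertices. Part i) below is implicit in the formulations of [9, 12].

**Proposition 2.1** *Suppose that $d_t>0$ for all $t$.*

*i) $P_n$ remains integral when any constraints (4) are added.*

*ii) If $a\in Z^n\setminus\{0\}$ and $P_n\cap\{ay\le k\}$ is integral for every integer $k$, then $a$ or $-a$ is the incidence vector of a window.*

**Proof.** i) A vertex has the form $(\sigma(y),y)$. Let $Z_t=y_1+\dots+y_t$ and $y^\theta_t=\lfloor Z_t+\theta\rfloor-\lfloor Z_{t-1}+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. The sum of $y^\theta$ over any interval is the floor or the ceiling of the sum of $y$, and has that sum as its mean. So $y^\theta$ is a 0-1 vector satisfying (4). As $(1-v)^+$ is affine between consecutive integers, $(\sigma(y),y)$ is the mean of the feasible points $(\sigma(y^\theta),y^\theta)$. Hence $y$ is integer.

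ii) By Theorem 3.2 of [11], two distinct vertices of $P_n$ are adjacent if their set-up periods are disjoint and alternate. If the values of $ay$ at the ends of an edge differed by two or more, some hyperplane $ay=k$ would cut the edge in a fractional vertex. Therefore $|a_i|\le1$ for all $i$, $|a_i-a_j|\le 1$ for $i<j$, and $|a_i-a_j+a_l|\le1$ for $i<j<l$. By the first two conditions $a$ or $-a$ is a 0-1 vector, and by the third its ones are consecutive. ∎

The next result explains why our algorithm uses network flows, and why it needs WW costs.

**Proposition 2.2** *Consider the uncapacitated problem (1)–(4).*

*i) The minimum cut problem in a network with $K$ nodes and arcs reduces in linear time to an instance with $h=0$ and $n+m=O(K)$.*

*ii) Without the WW assumption, the problem is strongly NP-hard.*

**Proof.** Group the periods in pairs, impose $y_{2v-1}+y_{2v}=1$, and write $\chi_v=y_{2v-1}$. For $u<v$, the window $[2u,2v-1]$ contains $v-u+\chi_v-\chi_u$ set-ups. Thus windows can impose $\chi_u\le\chi_v$, $\chi_u\ge\chi_v$, or both.

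i) Take a pair for each node and each arc. Fix $\chi$ to 1 at the source and to 0 at the sink. For an arc $e=(i,j)$ of capacity $u_e$, impose $\chi_e\ge\chi_i$ and $\chi_e\ge\chi_j$, and charge $u_e(\chi_e-\chi_j)$. Minimizing over $\chi_e$ gives $u_e(\chi_i-\chi_j)^+$.

ii) Given a graph, let $M$ exceed its number of nodes. Take a pair for each node $v$, with set-up cost $\chi_v$ and no demand. For each edge $uv$, take two consecutive pairs with no set-up costs, constrained to copy $\chi_u$ and $\chi_v$. These four periods have unit production costs $0,M,0,M$ and demands $0,0,0,1$. Storage is free within each such group of four, and costs $M$ elsewhere. The demand of the edge is met at no cost if $\chi_u+\chi_v\ge1$, and costs $M$ otherwise. So the optimal value is the size of a minimum vertex cover. ∎

## 3 A Formulation in Potentials

We use integer variables $\pi_v$, one of which is fixed at zero. A *level* is a variable plus an integer constant, and a *difference* is one level minus another. Given differences $\delta_e$ for $e\in E\cup E'$, and integer data with $u_e\ge0$, a *network problem* is

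$$\min\Big\{c_0+c\pi+\sum_{e\in E}u_e\,\delta_e(\pi)^+:\ \delta_e(\pi)\le0\text{ for }e\in E',\ \pi\text{ integer}\Big\}. \tag{5}$$

Put $u_e=\infty$ for $e\in E'$. The dual of the linear relaxation of (5) is a minimum cost flow problem with one arc for each difference. Duality and total unimodularity give the following.

**Observation 1** *If (5) has finite optimal value $v$, there is an integer flow $\varphi$, with $0\le\varphi_e\le u_e$, such that*

$$c_0+c\pi+\sum_{e\in E\cup E'}\varphi_e\delta_e(\pi)=v\quad\text{identically in }\pi. \tag{6}$$

*The optimal solutions of (5) are the integer solutions of*

$$\delta_e(\pi)\le0\ \text{ if }\varphi_e<u_e,\qquad \delta_e(\pi)\ge0\ \text{ if }\varphi_e>0. \tag{7}$$

We use the theorem of van den Brand et al. [7]. In a network with $M$ arcs, whose demands, capacities and costs are integers of absolute value at most $W$, an optimal integer flow can be found deterministically in time $M^{1+o(1)}\log^2W$. Our infinite capacities may be replaced by $\sum_v|c_v|+\sum_{e\in E}u_e$, which bounds every basic flow.

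Solving a system of difference inequalities such as (7) is a shortest path problem, and takes one more flow computation. Join a new root to all nodes by arcs of length zero, and send one unit to each node. If the system is feasible, all arcs carrying flow are tight for the distances, which can then be read off by a graph search. If the vector so obtained violates the system, there is no solution.

Let $\Pi$ be the feasible set of (5). We now add two kinds of terms to the objective.

**Transport terms.** An $a\times b$ matrix $w$ is *Monge* if $w_{ij}+w_{i'j'}\le w_{ij'}+w_{i'j}$ whenever $i<i'$ and $j<j'$. Take an integer Monge matrix, put $X_0=Y_0=0$, and take levels $X_1,\dots,X_a,Y_1,\dots,Y_b$ such that, on $\Pi$,

$$X_0\le X_1\le\dots\le X_a,\qquad Y_0\le Y_1\le\dots\le Y_b,\qquad X_a=Y_b.$$

Let $i(r)=\min\{i:X_i\ge r\}$ and $j(r)=\min\{j:Y_j\ge r\}$. The term is

$$G(\pi)=\sum_{r=1}^{X_a}w_{i(r)j(r)} .$$

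Thus $X$ and $Y$ are cumulative counts of two kinds of events, and the $r$-th event of one kind is paired with the $r$-th of the other. The *size* of the term is $a+b$.

**Skyline terms.** Take nonempty rectangles $Q_i=\{1,\dots,A_i\}\times\{1,\dots,B_i\}$ and levels $z_i$, for $i=1,\dots,N$. With $\Omega=\bigcup_iQ_i$, the term is

$$G(\pi)=\sum_{\omega\in\Omega}g(\omega),\qquad g(\omega)=\max\{z_i:\omega\in Q_i\}.$$

Its *size* is $N$. Note that $g$ is nonincreasing in each coordinate of $\omega$.

The problem that we solve is

$$\Phi^*=\min_{\pi\in\Pi}\Phi(\pi),\qquad \Phi(\pi)=c_0+c\pi+\sum_{e\in E}u_e\delta_e(\pi)^++\sum_GG(\pi), \tag{8}$$

where $G$ runs over any collection of transport and skyline terms.

Let $S$ be the number of variables and differences plus the total size of the terms. Let $U\ge2$ be a given bound on the absolute values of all data, and of the coordinates of all points of $\Pi$. The notation $\tilde O$ hides a fixed power of $\log(SU)$. We assume that any single matrix entry can be obtained in time $\tilde O(1)$.

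## 4 Sparse Approximations

A *minorant* of a transport term is given by integer vectors $\alpha,\beta$ with $\alpha_i+\beta_j\le w_{ij}$ for all $i,j$. It is the affine function

$$\ell(\pi)=\sum_i\alpha_i(X_i-X_{i-1})+\sum_j\beta_j(Y_j-Y_{j-1}),$$

which equals $\sum_r(\alpha_{i(r)}+\beta_{j(r)})$ on $\Pi$.

For a skyline term, an *assignment* gives each point of $\Omega$ to a rectangle containing it. If $Q_i$ receives $\nu_i$ points, then $\ell(\pi)=\sum_i\nu_iz_i$ is a *minorant*. Only the counts $\nu_i$ are stored.

In both cases $\ell\le G$ on $\Pi$. Given $\ell$, we construct a function $H$ that fits into a small network problem and satisfies

$$\ell+\tfrac14(G-\ell)\le H\le G\quad\text{on }\Pi. \tag{9}$$

Such a function is exact on the face where $\ell$ is tight, but may be coarse far from it. We begin with transport terms. The sequence $\tau$ in the proof is the analogue of the sequence indexing a bounded face in [11].

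**Proposition 4.1** *Let $w$ be an $a\times b$ integer Monge matrix with $|w_{ij}|\le U$, and let $\alpha,\beta$ be integer vectors with entries $O(U)$ and $\alpha_i+\beta_j\le w_{ij}$. In time $\tilde O(a+b)$ one can find integer vectors $p,q$ and integers $\mu_{kl}\ge0$, for $1\le k<a$ and $1\le l<b$, such that*

*i) only $O(a\log U)$ of the $\mu_{kl}$ are nonzero,*

*ii) the matrix $w'_{ij}=p_i+q_j+\sum_{k\ge i,\ l<j}\mu_{kl}$ satisfies $\tfrac12(\alpha_i+\beta_j+w_{ij})\le w'_{ij}\le w_{ij}$,*

*iii) $|p_i|$, $|q_j|$ and $\sum\mu_{kl}$ are $O(U)$.*

**Proof.** Replace each $\alpha_i$ by $\min_j(w_{ij}-\beta_j)$, and then each $\beta_j$ by $\min_i(w_{ij}-\alpha_i)$. The row or column minima of a Monge matrix can be found with $O(a+b)$ evaluations [1]. Neither vector decreases, so it is enough to prove ii) for the new vectors.

Now $R_{ij}=w_{ij}-\alpha_i-\beta_j$ is a nonnegative Monge matrix with a zero in every row and every column. Any two entries of $\alpha$ differ by at most $2U$. After moving a constant from $\alpha$ to $\beta$, we have $|\alpha_i|\le2U$, $|\beta_j|\le3U$ and $R_{ij}\le6U$.

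Let $\tau(i)$ be the column of the leftmost zero in row $i$. If $\tau(i+1)<\tau(i)$, the Monge inequality gives $R_{i,\tau(i+1)}+R_{i+1,\tau(i)}\le0$, contrary to the choice of $\tau(i)$. So $\tau$ is nondecreasing.

For $k<a$, put $\Delta_k(j)=R_{kj}-R_{k+1,j}$. This is nondecreasing in $j$, and

$$\Delta_k(\tau(k))\le0\le\Delta_k(\tau(k+1)).$$

Suppose that $\Delta_k(j)<0$. Then for all $k'>k$ we have $j<\tau(k+1)\le\tau(k')$, and so $\Delta_{k'}(j)\le0$. Thus each column of $R$ is first nonincreasing and then nondecreasing. Its minimum is zero, and therefore

$$R_{ij}=\sum_{k\ge i}\Delta_k(j)^++\sum_{k<i}(-\Delta_k(j))^+. \tag{10}$$

Obtain $\Delta'_k(j)$ from $\Delta_k(j)$ by keeping its sign and rounding its absolute value down to a power of two, with zero unchanged. Define $R'$ by (10) with $\Delta'$ in place of $\Delta$. All summands are nonnegative, so $R/2\le R'\le R$. Hence $w'_{ij}=\alpha_i+\beta_j+R'_{ij}$ satisfies the inequalities in ii).

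The rounding is monotone, so $\Delta'_k$ is nondecreasing, and it takes $O(\log U)$ values. Its jumps $\mu_{kl}=\Delta'_k(l+1)-\Delta'_k(l)$ satisfy i), and the nonzero ones are found by binary search. Since $R'_{kj}-R'_{k+1,j}=\Delta'_k(j)$,

$$R'_{ij}=R'_{aj}+\sum_{k\ge i}\Delta'_k(1)+\sum_{k\ge i,\ l<j}\mu_{kl}.$$

So we take $p_i=\alpha_i+\sum_{k\ge i}\Delta'_k(1)$ and $q_j=\beta_j+R'_{aj}$. The values $R'_{aj}=\sum_k(-\Delta'_k(j))^+$ are computed in one pass through the jumps, in order of $j$.

Finally, $\sum_{k\ge i}\Delta'_k(1)=R'_{i1}-R'_{a1}$ and $\sum\mu_{kl}=R'_{1b}+R'_{a1}-R'_{11}-R'_{ab}$, which gives iii). ∎

**Example.** Let $w_{ij}=(i-j)^2$, $a=b$ and $\alpha=\beta=0$. To the right of the diagonal, $\Delta_k$ takes the values $1,3,5,7,9,\dots$, which are rounded to $1,2,4,4,8,\dots$. For $|i-j|=0,\dots,5$, the entries $0,1,4,9,16,25$ of $w$ become $0,1,3,7,11,19$.

**Corollary.** *For a transport term, (9) holds with*

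$$H(\pi)=\sum_ip_i(X_i-X_{i-1})+\sum_jq_j(Y_j-Y_{j-1})+\sum_{k,l}\mu_{kl}(X_k-Y_l)^+. \tag{11}$$

**Proof.** We have $i(r)\le k$ and $j(r)>l$ exactly when $Y_l<r\le X_k$. So $H=\sum_rw'_{i(r)j(r)}$ on $\Pi$, and $(\ell+G)/2\le H\le G$. ∎

For a skyline term, we first recover a simple assignment from the counts. A *box* is a product of two intervals of integers. The *row* of a point is its second coordinate.

**Proposition 4.2** *Given the counts $\nu$ of some assignment, one can find in time $\tilde O(N)$ an assignment with the same counts, in the form of a partition of $\Omega$ into $O(N)$ boxes, each given to a single rectangle.*

**Proof.** Number the rectangles so that $A_1\le\dots\le A_N$. For $i=1,\dots,N$, give $Q_i$ the first $\nu_i$ of its points that are still free. Here rows are scanned from $B_i$ downwards, and each row from left to right.

Suppose that some assignment with counts $\nu$ agrees with this rule on $Q_1,\dots,Q_{i-1}$. Then $Q_i$ has at least $\nu_i$ free points. If the two disagree on $Q_i$, there is a point $\omega'$ given to $Q_i$ only by the rule, and a point $\omega$ given to it only by the assignment. The row of $\omega$ is at most that of $\omega'$. The assignment gives $\omega'$ to some $Q_j$ with $j>i$. As $A_j\ge A_i$, this rectangle also contains $\omega$, and the two points can be exchanged. Repeating this, and using induction on $i$, the rule produces an assignment with counts $\nu$.

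At any time, the points used in row $\theta$ form an initial segment, of length $\lambda(\theta)$ say. Store $\lambda$ in a balanced search tree, as a list of intervals on which it is constant. Step $i$ sets $\lambda=A_i$ on a possibly empty interval of rows ending at $B_i$, and changes at most one other row. It creates $O(1)$ intervals in the list. It outputs one box for each interval that it removes, and $O(1)$ further boxes. The totals are therefore $O(N)$ boxes and $\tilde O(N)$ time. ∎

**Proposition 4.3** *Given a minorant $\ell$ of a skyline term, one can find in time $\tilde O(N)$ a partition of $\Omega$ into $O(N\log^2U)$ boxes $\Gamma$, called cells, such that (9) holds with*

$$H(\pi)=\sum_\Gamma|\Gamma|\,g(\omega_\Gamma), \tag{12}$$

*where $\omega_\Gamma$ is the point of $\Gamma$ with both coordinates largest.*

**Proof.** Since $g$ is nonincreasing, $H\le G$ for any partition into boxes. For the other inequality we use Cauchy's condensation argument.

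Cut $\{1,\dots,A\}$ into the intervals $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, truncating the last one at $A$. If $\psi$ is nonnegative and nonincreasing, then summing over these intervals $I$ gives

$$\sum_I|I|\,\psi(\max I)\ \ge\ \tfrac12\sum_{e\ge0:\ 2^e\le A}2^e\psi(2^e)\ \ge\ \tfrac12\sum_{v=1}^A\psi(v). \tag{13}$$

Cut both sides of each box of Proposition 4.2 in this way, starting from its lower left corner. This gives the cells.

On a box given to $Q_i$, the function $g-z_i$ is nonnegative and nonincreasing in each coordinate. Applying (13) to one coordinate and then to the other, we obtain

$$\sum_\Gamma|\Gamma|\,(g(\omega_\Gamma)-z_i)\ \ge\ \tfrac14\sum_\omega(g(\omega)-z_i),$$

where the sums run over the cells and the points of that box. Adding over the boxes gives $H-\ell\ge(G-\ell)/4$. ∎

To write (12) in network form we use a standard range tree. Build a balanced binary tree on the rectangles, ordered by $A_i$. At each tree node, list its rectangles in nondecreasing order of $B_i$. For any cell $\Gamma$, the set $\{i:\omega_\Gamma\in Q_i\}$ is the union of $O(\log 2N)$ suffixes of these lists, found by binary search.

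Form an acyclic digraph $\mathcal D$ whose nodes are the cells, the nonempty suffixes and the rectangles. A cell has an arc to each of the suffixes just described. A suffix has an arc to its first rectangle, and an arc to the next shorter nonempty suffix if there is one. Then $i$ is reachable from $\Gamma$ exactly when $\omega_\Gamma\in Q_i$.

Introduce a variable $\xi_v$ for each cell and each suffix, and let $\xi_i$ stand for the level $z_i$ at a rectangle. Then

$$H(\pi)=\min\Big\{\sum_\Gamma|\Gamma|\,\xi_\Gamma:\ \xi_{v'}-\xi_v\le0\text{ for all arcs }(v,v')\text{ of }\mathcal D\Big\}. \tag{14}$$

The digraph has $O(N\log^2U\log 2N)$ arcs, and is built in time $\tilde O(N)$.

## 5 Finding the Optimal Set

Suppose that each term has a minorant. Let $\Lambda$ and $\Psi$ be obtained from $\Phi$ by replacing each $G$ by its $\ell$ and its $H$ respectively. By (9),

$$\Lambda\le\tfrac34\Lambda+\tfrac14\Phi\le\Psi\le\Phi\quad\text{on }\Pi. \tag{15}$$

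By (11) and (14), minimizing $\Psi$ over $\Pi$ is a network problem. It has $O(S\log^3(SU))$ variables and differences, and its data are bounded by $(SU)^{O(1)}$.

**Proposition 5.1** *Let $v=\min_\Pi\Psi$. From a flow $\varphi$ as in Observation 1, one can compute in time $\tilde O(S)$ new minorants whose function $\Lambda'$ satisfies $\Lambda'\ge v$ on $\Pi$. Their vectors $\alpha,\beta$ have entries $O(U)$.*

**Proof.** We show that the contribution of each term to the left side of (6) is a minorant.

A transport term contributes (11) with $\varphi_{kl}(X_k-Y_l)$ in place of $\mu_{kl}(X_k-Y_l)^+$. This is the function $\ell$ defined by

$$\alpha_i=p_i+\sum_{k\ge i}\sum_l\varphi_{kl},\qquad\beta_j=q_j-\sum_{l\ge j}\sum_k\varphi_{kl}.$$

The coefficient of $\varphi_{kl}$ in $\alpha_i+\beta_j$ is 1 if $k\ge i$ and $l<j$, and is at most 0 otherwise. As $0\le\varphi_{kl}\le\mu_{kl}$, we get $\alpha_i+\beta_j\le w'_{ij}\le w_{ij}$. The entries are $O(U)$ by Proposition 4.1 iii).

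A skyline term contributes $\sum_\Gamma|\Gamma|\xi_\Gamma+\sum\varphi_{vv'}(\xi_{v'}-\xi_v)$. Its auxiliary variables occur nowhere else, so by (6) their coefficients vanish. Hence $\varphi$ is an integer flow in $\mathcal D$ that carries $|\Gamma|$ units from each cell to the rectangles. The contribution is $\sum_i\nu_iz_i$, where $\nu_i$ is the flow entering $i$. Decompose this flow into unit paths. A path from $\Gamma$ to $i$ implies $\omega_\Gamma\in Q_i$, and thus $\Gamma\subseteq Q_i$. So the $\nu_i$ are the counts of an assignment.

For the original differences, $\pi\in\Pi$ implies $u_e\delta_e^+\ge\varphi_e\delta_e$ for $e\in E$, and $0\ge\varphi_e\delta_e$ for $e\in E'$. So $\Lambda'(\pi)$ is at least the left side of (6), which is $v$. ∎

**The Dual Algorithm.**

*Initialization.* Stop if $\Pi$ is empty. For each transport term take $\alpha_i=-U$ and $\beta_j=0$. For each skyline term, order the rectangles by nonincreasing $B_i$, and give each point to the first rectangle containing it. The counts are $\nu_i=B_i(A_i-\max_{j<i}A_j)^+$, an empty maximum being zero.

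*Iteration.* Construct $\Psi$ from the current minorants. Solve the network problem $\min_\Pi\Psi$. Replace the minorants by those of Proposition 5.1.

*Termination.* After $T=\lceil\log_{4/3}(4SU^3)\rceil+2$ iterations, return the value of the last network problem, its system (7), and an integer solution of that system.

**Theorem 5.2** *The dual algorithm solves (8) with $O(\log(SU))$ minimum cost flow computations on networks of size $O(S\log^3(SU))$, and $\tilde O(S)$ further work. It runs deterministically in time $S^{1+o(1)}\log^{O(1)}U$. In the last iteration,*

$$\tfrac14(\Phi-\Phi^*)\le\Psi-\Phi^*\le\Phi-\Phi^*\quad\text{on }\Pi. \tag{16}$$

*The optimal solutions of (8) are exactly the projections onto $\pi$ of the integer solutions of the system returned.*

**Proof.** The gap $\gamma=\Phi^*-\min_\Pi\Lambda$ is a nonnegative integer. Levels have absolute value at most $2U$ on $\Pi$. So initially $G-\ell\le4U^2$ for a transport term and $G-\ell\le4U^3$ for a skyline term, which gives $\gamma\le4SU^3$.

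By Proposition 5.1 and (15),

$$\min_\Pi\Lambda'\ \ge\ \min_\Pi\Psi\ \ge\ \tfrac34\min_\Pi\Lambda+\tfrac14\Phi^* .$$

Each iteration thus multiplies $\gamma$ by at most $3/4$. After $T-1$ iterations we have $\gamma<1$, and so $\gamma=0$.

In the last iteration, therefore, $\Lambda\ge\Phi^*$ on $\Pi$, and (15) gives (16). It follows that $\Psi$ and $\Phi$ have the same minimum and the same minimizers, and Observation 1 describes them.

Each network is built afresh from the vectors $\alpha,\beta,\nu$. So the bounds on its size and its data hold in every iteration, and the running time follows from [7]. ∎

## 6 The Models

We first treat paths. Take nodes $0,\dots,n+1$ and arc lengths $w_{ij}$ for $i<j$, with

$$w_{ij}+w_{i+1,j+1}\le w_{i,j+1}+w_{i+1,j}\quad\text{whenever } i+1<j\le n.$$

For a path from $0$ to $n+1$, let $y_t=1$ if it visits node $t$, and $y_t=0$ otherwise.

**Theorem 6.1** *Suppose that these lengths are integers of absolute value at most $U$, each available in polylogarithmic time. A shortest path satisfying $m$ constraints (4) can be found, or infeasibility detected, in deterministic time $(n+m)^{1+o(1)}\log^{O(1)}U$.*

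**Proof.** Extend $w$ to all rows $0,\dots,n$ and columns $1,\dots,n+1$ by setting $w_{ij}=3U(i-j+1)^2$ for $j\le i$. It suffices to check the Monge inequality for adjacent rows and columns. For $j=i+1$ it follows from $2U\le-U+3U$, for $j=i$ from $6U\le-U+12U$, and for $j<i$ from convexity.

Use the variables $Z_t=y_1+\dots+y_t$, with $Z_0=0$. Both $0\le y_t\le1$ and (4) are difference inequalities. The number of arcs of the path with tail at most $i$ is $1+Z_i$. The number with head at most $j$ is $Z_j$ for $j\le n$, and $1+Z_n$ for $j=n+1$. The $r$-th tail and the $r$-th head belong to the same arc. So the length of the path is the transport term with these row and column levels, and Theorem 5.2 applies with $S=O(n+m)$. ∎

We now specify the two remaining models of [12]. Both are uncapacitated.

With *backlogging*, the stock $s_t$ in (2) is replaced by $s_t-s^-_t$, where $s^-\ge0$ and $s_0^-=0$. The objective gains $\sum_{t=1}^nh^-_ts^-_t$, and WW costs mean $h,h^-\ge0$.

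With *start-ups*, a cost $f'_t$ is paid when $y_t=1$ and $y_{t-1}=0$, where $y_0=0$. In this model the windows count start-ups instead of set-ups.

We also allow $J$ items or scenarios that share the set-up vector $y$, each with its own demands, storage and backlogging costs, and capacity.

**Theorem 6.2** *With WW costs, $m$ windows and integer data of absolute value at most $U$, each of the following can be solved in deterministic time $(Jn+m)^{1+o(1)}\log^{O(1)}U$:*

*i) the uncapacitated problem,*

*ii) the uncapacitated problem with backlogging,*

*iii) the uncapacitated problem with start-ups, the windows counting start-ups,*

*iv) the constant capacity problem, also when the $y_t$ are general integers in $[0,U]$.*

*Within the same time one obtains a system of difference inequalities, in cumulative and auxiliary variables, whose integer solutions give exactly the optimal set-up vectors.*

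**Proof.** For fixed $y$, we express the least storage and backlogging cost of one item as a single term of size $O(n)$ plus an affine function. All numbers will be polynomial in $J$, $n$ and $U$. Theorem 5.2 then applies with $S=O(Jn+m)$.

i) Add dummy set-ups in periods $0$ and $n+1$. Let $F_t(i)=\sum_{i\le k<t}h_k$, which is zero for $i\ge t$. It is optimal to meet each demand from the latest set-up that does not follow it. So consecutive set-ups $i<j$ incur the cost

$$w_{ij}=\sum_{t=1}^nd_t\,F_t(i)\,[j>t], \tag{17}$$

where $[\cdot]$ denotes the indicator of a condition. The product of a nonincreasing function of $i$ and a nondecreasing function of $j$ is Monge. Hence $w$ is Monge on all rows $0,\dots,n$ and columns $1,\dots,n+1$. Its entries are computed in constant time from prefix sums. We use the transport term of Theorem 6.1, and the set-up costs are linear in $Z$.

ii) Let $F_t^-(j)=\sum_{t\le k<j}h_k^-$. Each demand is met from the cheaper of the two neighboring set-ups, so

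$$w_{ij}=\sum_{t=1}^n d_t\min\{F_t(i),F^-_t(j)\}=\sum_{t=1}^nd_t\sum_{\theta\ge1}[F_t(i)\ge\theta]\,[F_t^-(j)\ge\theta].$$

This is Monge for the same reason. As $F_t(i)-F_t^-(j)$ is nondecreasing in $t$, an entry is computed by one binary search and prefix sums.

iii) Let $Z_t$ now count the start-ups in periods $1,\dots,t$, and put $W_t=Z_t-y_t$. Then $W_t$ counts the runs of consecutive set-ups that end before $t$. We impose $Z_0=W_0=0$ and

$$W_{t-1}\le W_t\le Z_{t-1}\le Z_t\le W_{t-1}+1\quad\text{for }t=1,\dots,n.$$

These inequalities say that

$$(y_t-y_{t-1})^+\le Z_t-Z_{t-1}\le\min\{y_t,\,1-y_{t-1}\}.$$

So their integer solutions correspond exactly to the vectors $y\in\{0,1\}^n$ with their start-ups. The windows are difference inequalities, and the set-up and start-up costs are linear.

Add a dummy run ending in period $0$ and a dummy start-up in period $n+1$. The storage cost is the sum of (17) over all $r$, where $i$ is the last period of the $r$-th run and $j$ is the period of the $r$-th start-up. With $W_{n+1}=Z_n$, this is the transport term with row levels $1+W_{i+1}$ for $i=0,\dots,n$, and column levels $Z_1,\dots,Z_n,1+Z_n$.

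iv) Let $\pi_t=y_{t+1}+\dots+y_n$ and $D_t=d_1+\dots+d_t$ for $t=0,\dots,n$, so that $\pi_n=0$. The bounds on $y$ and the windows are difference inequalities. Producing as late as possible minimizes all stocks at once. It gives $s_{t-1}=(s_t+d_t-Cy_t)^+$, and thus

$$s_k=\max_{k\le t\le n}(D_t+C\pi_t)-D_k-C\pi_k .$$

Write $D_t=Ce_t+r_t$, with $e_t$ integer and $0\le r_t<C$. Every integer $v$ equals $\sum_{\theta=1}^C\lfloor(v+C-\theta)/C\rfloor$, and each summand is nondecreasing in $v$. Therefore

$$\max_{t\ge k}(D_t+C\pi_t)=\sum_{\theta=1}^C\max_{t\ge k}\big(\pi_t+e_t+[\theta\le r_t]\big).$$

Put $A_t=h_0+\dots+h_t$, with $h_n=0$ and $A_{-1}=0$. For $t=0,\dots,n$, take a rectangle with sides $A_t,C$ and level $\pi_t+e_t$, and a rectangle with sides $A_t,r_t$ and level $\pi_t+e_t+1$. Discard those that are empty.

There are $h_k$ integers $a$ with $A_{k-1}<a\le A_k$. For each of them, $a\le A_t$ holds exactly when $t\ge k$, so

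$$g(a,\theta)=\max_{t\ge k}\big(\pi_t+e_t+[\theta\le r_t]\big).$$

The skyline term thus equals $\sum_kh_k\max_{t\ge k}(D_t+C\pi_t)$. It differs from $\sum_kh_ks_k$ by an affine function. ∎

Anily et al. [5] consider $J$ items that also share the capacity, so that $\sum_ix^i_t\le Cy_t$, with ordered WW costs $h_t^1\ge\dots\ge h_t^J\ge0$. They solve this problem by a linear program with $O(Jn^2)$ variables and constraints. Their aggregation of items gives the following.

**Corollary.** *With integer data bounded by $U$, integer $y_t\in[0,U]$ and $m$ windows, this joint set-up problem can be solved in deterministic time $(Jn+m)^{1+o(1)}\log^{O(1)}U$.*

**Proof.** Let $\bar d^i,\bar s^i,\bar x^i$ denote sums over items $1,\dots,i$, and put $h^{J+1}=0$. The storage cost is $\sum_i(h^i-h^{i+1})\bar s^i$, and each aggregate satisfies (2). So the aggregates form a relaxation covered by Theorem 6.2 iv).

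For any $y$, an optimal solution of the relaxation is

$$\bar s^i_{t-1}=(\bar s^i_t+\bar d^i_t-Cy_t)^+,\qquad \bar x^i_t=\min\{Cy_t,\ \bar s^i_t+\bar d^i_t\}.$$

By backward induction on $t$, both are nondecreasing in $i$. Their successive differences form a feasible plan of the same cost. ∎

Finally we give an application outside lot-sizing. In a *labelling problem*, each node $v$ of a graph receives a label $\lambda_v\in\{1,\dots,L\}$ so as to minimize

$$\sum_vc_v(\lambda_v)+\sum_{uv}w^{uv}_{\lambda_u\lambda_v}.$$

The node costs are arbitrary, and each edge $uv$ has a Monge matrix $w^{uv}$. This includes all edge costs that are convex functions of $\lambda_u-\lambda_v$. The minimum cut formulations of Ishikawa [10] and of Schlesinger and Flach [13] use on the order of $L^2$ arcs per edge. Ajanthan et al. [4] reduce the memory to $O(L)$ per edge by storing only aggregated flows, which correspond to our vectors $\alpha,\beta$. Theorem 5.2 gives almost the same reduction in time.

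**Theorem 6.3** *Suppose that the graph has $K$ nodes and edges in total, and that the costs are integers of absolute value at most $U$, each available in polylogarithmic time. The labelling problem with Monge edge costs can be solved in deterministic time $(KL)^{1+o(1)}\log^{O(1)}U$.*

**Proof.** Use the variables $\pi_{vi}=[\lambda_v\le i]$, subject to $0=\pi_{v0}\le\pi_{v1}\le\dots\le\pi_{vL}=1$. The node costs are linear in $\pi$. The cost of edge $uv$ is the transport term with $X_i=\pi_{ui}$ and $Y_j=\pi_{vj}$. Hence $S=O(KL)$. ∎

The factor $KL$ cannot be avoided. If all costs are zero, a deterministic algorithm that computes the optimal value must inspect every node cost and every row of every matrix. Indeed, lowering any one of these by 1 preserves the Monge property and changes the optimum.

## 7 Concluding Remarks

For each of the four Wagner-Whitin models, the storage cost can be replaced by a sparse network that is exact on a chosen face and captures a constant fraction of the slack elsewhere. This is enough to optimize under arbitrary windows. By (16), the final network also estimates, within a factor of four, how far every feasible set-up vector is from optimal.

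Our bounds are weakly polynomial. They do not improve on [15] and [8] for the single-item uncapacitated problem with no window or with one cardinality constraint. For general windows, Proposition 2.2 shows that removing the dependence on $U$, or the factor $(n+m)^{o(1)}$, would do the same for minimum cut.

We have not treated constant capacity together with backlogging. It remains open whether that model admits an approximation (9) of near-linear size.
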